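# Data Topology-Dependent Growth Rates of Neural Network Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Ye build ReLU classifiers from convex polytopes, with one second-layer neuron per polytope. For polyhedral datasets, their widths do not depend on the margin $\varepsilon$. We ask how many polytopes a smooth dataset needs as $\varepsilon\to0$. For their three-layer network, the best rate over all smooth deformations of the dataset is exactly $\varepsilon^{-h/2}$, where $h$ is its handle dimension. This exponent detects knots, and it is at least $(d-2)/2$ for some contractible datasets in $\mathbb R^d$. For prescribed Betti numbers, we also find the optimal rates for unions, for differences of two unions, and for arbitrary Boolean combinations. The first two exponents can grow linearly with $d$, whereas $O(1/\varepsilon)$ polytopes always suffice in the third case.

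## 1 Introduction

How much of the width of a classifier is forced by the topology of its data? Lee and Ye [1] approach this question through convex polytopes. If a union of $k$ polytopes lies between a dataset $\mathcal X\subset\mathbb R^d$ and its $\varepsilon$-neighborhood, they obtain a three-layer network whose second width is $k$. One more layer handles a difference of two unions. For a cuboid with rectangular holes, the number of polytopes is then the sum of the Betti numbers.

These counts are independent of $\varepsilon$ because the datasets are polyhedral. A curved dataset is treated in [1, Example 3.6] by replacing it with a polyhedron of the same homotopy type. This leads to the following question: *if a dataset may be deformed freely but must stay smooth, how fast must the number of polytopes grow as $\varepsilon\to0$, and which topological invariant decides the rate?*

We obtain the following answers.

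- For unions, the optimal rate is $\varepsilon^{-h/2}$, where $h$ is the handle dimension (Theorem 3.4). Neither the Betti numbers nor the homotopy type determine it (Examples 3.5 and 3.6).
- A nonzero Betti number $\beta_j$ forces the exponent $j/2$ for unions and $\min\{j,d-1-j\}/2$ for differences of two unions. For Boolean combinations it forces $\min\{j,d-1-j,2\}/2$. All three exponents are optimal (Theorem 3.7).
- The lower bound for differences survives any fixed number of further rounds of adding and removing polytopes. In contrast, a union of $O(1/\varepsilon)$ differences suffices for every smooth dataset in every dimension (Theorem 3.2).

## 2 Related Works

**Topology and network size.** Betti numbers are related to architectures in [3, 4, 5]. The closest work is the sequel [2] to [1]. It introduces signed covers, called polytope-basis covers, and bounds widths from below by the sum of the Betti numbers. That bound does not grow as $\varepsilon\to0$. Rates for curved decision regions, such as those in [6], depend on smoothness and dimension. To our knowledge, no earlier result identifies the exponent of a width with a topological invariant of the dataset.

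**Approximation by convex pieces.** Approximating one convex body by one polytope is well understood [7, 8]. Chazelle [9] used a saddle surface to bound exact convex partitions from below. We borrow three local ideas from optimization:

- slicing along the directions of negative curvature, due to Vavasis [10];
- testing midpoints to bound the number of convex pieces [11];
- adding a quadratic to make a function convex, as in [12].

We know of no earlier counterpart to our bounds for differences and Boolean combinations.

**Curvature and handles.** It is classical that few negative principal curvatures force handles of low index; see Gromov [13]. The converse that we use is due to Sha [14], who extended work of Lawson and Michelsohn [15].

## 3 Data Topology-Dependent Growth Rates of Widths

### 3.1 Preliminaries

**Notation.** Let $d\ge2$ and $n=d-1$. A *smooth domain* is a nonempty compact $d$-dimensional smooth submanifold with boundary of $\mathbb R^d$. We write $B_\varepsilon(\mathcal X)$ for the open $\varepsilon$-neighborhood of $\mathcal X$, and $\sigma$ for the ReLU. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ refer to all sufficiently small $\varepsilon$, with constants depending only on the dataset. Polytopes are compact and convex.

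**Covers and networks.** A *cover* is a set $D$, formed from finitely many polytopes, with $\mathcal X\subset D\subset B_\varepsilon(\mathcal X)$. The least number of polytopes is denoted by

- $k_\cup(\mathcal X,\varepsilon)$ when $D=\bigcup_iP_i$, as in [1, Proposition 3.1];
- $k_{\rm diff}(\mathcal X,\varepsilon)$ when $D=\bigcup_iP_i\setminus\bigcup_jQ_j$, as in [1, Theorem 3.2];
- $k_{\rm bool}(\mathcal X,\varepsilon)$ when $D$ is any Boolean combination, which includes the polytope-basis covers of [2].

Thus $k_{\rm bool}\le k_{\rm diff}\le k_\cup$. The number of faces is unrestricted.

Following [1], we look for networks that take values in $[0,1]$, equal $1$ on $\mathcal X$, and vanish outside $B_\varepsilon(\mathcal X)$. We call them *$\varepsilon$-discriminators*. The three-layer networks of [1] have nonpositive weights between their hidden layers. Within this class, $k_\cup$ is exactly the optimal width.

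**Proposition 3.1.** *For compact $\mathcal X$, the number $k_\cup(\mathcal X,\varepsilon)$ is the least $k$ for which some $\varepsilon$-discriminator has an architecture $d\xrightarrow{\sigma}l\xrightarrow{\sigma}k\xrightarrow{\mathtt{MAX}}1$ with nonpositive weights between the hidden layers.*

*Proof.* In such a network, the second-layer preactivations $\mathcal T_i$ are concave and piecewise affine. Hence the sets $\{\mathcal T_i\ge1\}$ are polytopes whose union is a cover.

Conversely, represent each polytope $\{\ell_1,\dots,\ell_m\le0\}$ of a cover by the neuron $\sigma(1-M\sum_i\sigma(\ell_i))$ with $M$ large. Then $l$ is the total number of faces. ∎

**Curvature.** We take the principal curvatures of a ball to be positive. For $a\in\partial\mathcal X$, let $p(a)$ and $q(a)$ be the numbers of positive and negative principal curvatures. With maxima over $\partial\mathcal X$, set
$$
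q_-=\max q,\qquad q_+=\max(n-p),
$$
$$
s_-=\max\min\{p,q\},\qquad s_+=\max\min\{n-p,n-q\}.
$$
The two versions of each quantity differ only in how zero curvatures are counted.

**Handles.** The *handle dimension* $h(\mathcal X)$ is the least $h$ such that $\mathcal X$ can be built smoothly from the empty set by attaching handles of index at most $h$. It is a diffeomorphism invariant, and $\beta_j\ne0$ implies $h\ge j$. We use the following published result.

**Theorem (Sha [14]).** *Let $1\le m\le n$. A smooth domain built from handles of index at most $m-1$ is ambiently isotopic to a smooth domain on whose boundary the sum of the $m$ smallest principal curvatures is everywhere positive.*

### 3.2 Main Theoretical Findings

#### 3.2.1 Growth rates for a fixed dataset

We first bound the three cover numbers by the signs of the curvatures.

**Theorem 3.2.** *Let $\mathcal X$ be a smooth domain.*

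*(a) We have $\varepsilon^{-q_-/2}\lesssim k_\cup\lesssim\varepsilon^{-q_+/2}$. The upper bound is achieved with $O(\varepsilon^{-n/2})$ faces in total.*

*(b) We have $\varepsilon^{-s_-/2}\lesssim k_{\rm diff}\lesssim\varepsilon^{-s_+/2}$. More generally, suppose a cover*
$$
D=(((U_1\setminus U_2)\cup U_3)\setminus U_4)\cdots
$$
*is formed from $L$ unions of polytopes. Then it uses $\gtrsim(L\varepsilon)^{-s_-/2}$ polytopes, uniformly in $L$.*

*(c) We have $\varepsilon^{-\min\{s_-,2\}/2}\lesssim k_{\rm bool}\lesssim\varepsilon^{-\min\{s_+,2\}/2}$. There is always a cover $\bigcup_i(P_i\setminus Q_i)$ with $O(1/\varepsilon)$ terms and $Q_i\subset P_i$.*

*Proof Sketch.* A polytope inside $B_\varepsilon(\mathcal X)$ can follow the boundary for a constant distance in positively curved directions, but only for $O(\sqrt\varepsilon)$ in negatively curved ones. A removed polytope behaves in the opposite way. A polytope that overshoots must be corrected nearby in a later round, and tracing these corrections gives the lower bound in (b). For (c), we write the boundary as a difference of convex functions and discretize their values. Appendix A contains the complete proof. ∎

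The cover in (c) equals $\{\sum_i\mathbb 1_{P_i}>\sum_i\mathbb 1_{Q_i}\}$, so it is a polytope-basis cover in the sense of [2].

Call $\mathcal X$ *generic* if $q_-=q_+$ and $s_-=\min\{s_+,\lfloor n/2\rfloor\}$.

**Proposition 3.3.** *Generic domains are open and dense in the $C^\infty$ topology. For a generic domain, the bounds of Theorem 3.2 match in (a). They match in (b) if $s_+\le n/2$, and in (c) if $d\ge5$.*

*Proof.* Nonzero curvatures keep their signs under small perturbations. By compactness, such a perturbation cannot decrease $q_-$ or $s_-$, and cannot increase $q_+$ or $s_+$. We always have $q_-\le q_+$ and $s_-\le t:=\min\{s_+,\lfloor n/2\rfloor\}$, so each equality is an open condition.

A small local perturbation can give the zero curvatures at one point any signs. At a point attaining $q_+$, make them all negative. At a point attaining $s_+$, we have $p,q\le n-t$ and $2t\le n$, so we can arrange $p,q\ge t$. Hence each equality is also a dense condition.

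The claims about (a) and (b) are immediate. If $n\ge4$, genericity gives $\min\{s_-,2\}=\min\{s_+,2\}$, which settles (c). ∎

#### 3.2.2 Growth rates in terms of the handle dimension

We now optimize over the position of the dataset, so that only its topology remains.

**Theorem 3.4.** *Let $\mathcal X$ be a smooth domain of handle dimension $h$.*

*(a) Every smooth domain diffeomorphic to $\mathcal X$ has $k_\cup\gtrsim\varepsilon^{-h/2}$.*

*(b) Some smooth domain ambiently isotopic to $\mathcal X$ has, for all small $\varepsilon$, an $\varepsilon$-discriminator as in Proposition 3.1 with the architecture*
$$
d\xrightarrow{\sigma}O(\varepsilon^{-(d-1)/2})\xrightarrow{\sigma}O(\varepsilon^{-h/2})\xrightarrow{\mathtt{MAX}}1 .
$$
*The same holds for all sufficiently small smooth perturbations of that domain.*

*(c) If $\mathcal X$ is generic and $\partial\mathcal X$ is connected, then $k_{\rm diff}\gtrsim\varepsilon^{-\min\{h,\lfloor n/2\rfloor\}/2}$.*

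*Proof.* (a) Lemma B.3 gives $h\le q_-$ for every such domain. Apply Theorem 3.2(a).

(b) By the same lemma, $h\le n$. If $h=n$, then $q_+\le h$ already. Otherwise, apply Sha's theorem with $m=h+1$. The $(h+1)$-st smallest curvature of the resulting boundary is positive everywhere, so $q_+\le h$. This condition is open, and Theorem 3.2(a) and Proposition 3.1 give the network.

(c) By Theorem 3.2(b), we may assume $s_-<\lfloor n/2\rfloor$. Then $s_+=s_-=:s<n/2$. The sets $\{p\ge n-s\}$ and $\{q\ge n-s\}$ are open and disjoint, and they cover $\partial\mathcal X$. The first contains a point of $\mathcal X$ farthest from the origin, so it is all of $\partial\mathcal X$. Hence $h\le q_-\le s$, and Theorem 3.2(b) applies. ∎

Thus, for a connected boundary and $h\le n/2$, subtraction does not improve the best generic rate. The next two examples show that the rate in (a) is a finer invariant than the Betti numbers.

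**Example 3.5 (The width detects knots).** Drill a tunnel through a ball in $\mathbb R^3$ and smooth the rims. The Betti numbers are $(1,1,0)$ for every tunnel. An unknotted tunnel leaves a solid torus, so $h=1$ and the best rate is $\varepsilon^{-1/2}$.

A knotted tunnel leaves the exterior of a nontrivial knot. Its fundamental group is not free, so $h=2$. Every smooth position of this dataset has $k_\cup\asymp\varepsilon^{-1}$.

**Example 3.6 (Contractible datasets can be nearly the hardest).** For each $d\ge4$, there is a contractible smooth domain whose boundary is not simply connected (Mazur [16] for $d=4$, Newman [17] for $d\ge5$).

Suppose that $h\le d-3$. Turning the decomposition upside down builds $\mathcal X$ from $\partial\mathcal X$ with handles of index at least $3$. This gives $\pi_1(\partial\mathcal X)\cong\pi_1(\mathcal X)$, a contradiction. Hence every smooth position needs $\gtrsim\varepsilon^{-(d-2)/2}$ polytopes in a union. A ball has the same homotopy type and needs one.

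#### 3.2.3 Growth rates in terms of Betti numbers

The following theorem is the smooth counterpart of [1, Theorem 3.5]. Set
$$
j_1=\max\{j:\beta_j\neq0\},\qquad j_2=\max\{\min\{j,n-j\}:\beta_j\ne0\}.
$$

**Theorem 3.7.** *Every smooth domain satisfies*
$$
k_\cup\gtrsim\varepsilon^{-j_1/2},\qquad k_{\rm diff}\gtrsim\varepsilon^{-j_2/2},\qquad k_{\rm bool}\gtrsim\varepsilon^{-\min\{j_2,2\}/2}.
$$
*For any prescribed $\beta_1,\dots,\beta_{d-1}$, some smooth domain attains all three rates.*

*Proof Sketch.* A class in $H_j(\mathcal X)$ forces a critical point of index $j$ for a height function on $\partial\mathcal X$. Theorem 3.2 then gives the lower bounds. Round tubes around spheres attain them. Appendix A contains the complete proof. ∎

**Example 3.8 (Comparison of the three covers).** The polyhedron in [1, Example 3.6] has $\beta_1=2$ and is handled there by a difference of seven polytopes. Every smooth domain in $\mathbb R^3$ with the same Betti numbers needs $\gtrsim\varepsilon^{-1/2}$ polytopes, however they are combined.

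For $d=2m+1$ with $m\ge3$ and $\beta_m,\beta_{2m}\ne0$, the three optimal rates are all different. They are $\varepsilon^{-m}$, $\varepsilon^{-m/2}$ and $\varepsilon^{-1}$.

The bound for unions extends to sets of positive reach. This class includes all compact smooth submanifolds of $\mathbb R^d$, with or without boundary. The proof is in Appendix A.

**Proposition 3.9.** *If $\mathcal X$ is compact, has positive reach, and satisfies $H_j(\mathcal X)\ne0$, then $k_\cup\gtrsim\varepsilon^{-j/2}$.*

## 4 Conclusions

For smooth datasets, topology determines the best possible exponent of the second width in the three-layer networks of [1]. That exponent is half the handle dimension. We also found the optimal exponents for prescribed Betti numbers under three ways of combining polytopes. The order of the operations matters: a difference of unions can require an exponent linear in $d$, while a union of differences never requires an exponent above one.

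**Limitations and Future Works.** Our lower bounds concern polytope covers and the sign-constrained networks of Proposition 3.1. They are not lower bounds for ReLU networks with arbitrary weights. The constants depend on the dataset, and it would be useful to bound them in terms of the reach alone. Finally, the optimal rates in Theorems 3.4(a, b) and 3.7 are exact, but Theorem 3.2 can leave a gap for an individual dataset outside the cases of Proposition 3.3.

# Appendix

## A Proofs of Propositions and Theorems

**Charts.** Place a boundary point at the origin. Use coordinates $(w,z)\in\mathbb R^n\times\mathbb R$ along the principal directions and the inward normal. In a small open ball around the origin, $\mathcal X=\{z\ge f(w)\}$, where $f(0)=0$ and $\nabla f(0)=0$.

Let $E_+$ and $E_-$ be the spans of the positively and negatively curved directions at the origin. Shrink the ball so that, for some $\lambda,\Lambda>0$, the following hold throughout:
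$$
|\nabla f|\le1,\qquad\|\nabla^2f\|\le\Lambda,\qquad \nabla^2f\ge\lambda\text{ on }E_+,\qquad\nabla^2f\le-\lambda\text{ on }E_-.
$$

Choose a cube $R=[-\rho,\rho]^d$ inside the ball. The height $\eta(w,z)=z-f(w)$ is $\sqrt2$-Lipschitz. Hence, for $a\in R$ and small $\varepsilon$,
$$
\eta(a)>-\varepsilon\ \Rightarrow\ a\in B_\varepsilon(\mathcal X),\qquad
\eta(a)\le-2\varepsilon\ \Rightarrow\ a\notin B_\varepsilon(\mathcal X).\tag{1}
$$
For $w\in W:=\{|w|\le\rho/2\}$, we use the following two points of $R$:
$$
a_w=(w,f(w))\in\mathcal X,\qquad b_w=(w,f(w)-2\varepsilon)\notin B_\varepsilon(\mathcal X).
$$
Let $a,b\in R$ have $w$-coordinates that differ by $v$, and let $0\le\theta\le1$. The error formula for linear interpolation gives, for some intermediate point $\xi$,
$$
\eta((1-\theta)a+\theta b)=(1-\theta)\eta(a)+\theta\eta(b)+\tfrac12\theta(1-\theta)\nabla^2f(\xi)[v,v].\tag{2}
$$

For the upper bounds, use compactness to cover $\mathcal X$ by finitely many chart cubes and finitely many cubes contained in $\mathcal X$. This choice is independent of $\varepsilon$. The cubes of the second kind are added to every cover.

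**Proof of Theorem 3.2(a).** Apply Lemma B.1 with $\delta=\varepsilon/2$ in each chart, where $m=n-\dim E_+\le q_+$. By (1), the resulting polytopes form a cover of the stated size.

For the lower bound, take a chart with $\dim E_-=q_-$. The set $W\cap E_-$ contains $\gtrsim\varepsilon^{-q_-/2}$ points at mutual distance at least $4\sqrt{\varepsilon/\lambda}$. For two such points $w,w'$, equation (2) shows that the midpoint of $a_w$ and $a_{w'}$ has height at most $-2\varepsilon$. By (1), no convex subset of $B_\varepsilon(\mathcal X)$ contains both $a_w$ and $a_{w'}$. ∎

**Proof of Theorem 3.2(b).** *Upper bound.* In a chart with $n-\dim E_+\le s_+$, add the polytopes from part (a).

Every other chart has $n-\dim E_-\le s_+$. There we add the whole cube $R$, and apply Lemma B.1 with $\delta=\varepsilon/2$ and with $(z,f)$ replaced by $(-z,\varepsilon-f)$. This gives $O(\varepsilon^{-s_+/2})$ polytopes to remove, whose union lies between $R\cap\{\eta\le-\varepsilon\}$ and $R\cap\{\eta\le-\varepsilon/2\}$.

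The added polytopes cover $\mathcal X$, and no removed polytope meets $\mathcal X$. By (1), what remains of each added polytope lies in $B_\varepsilon(\mathcal X)$.

*Lower bound.* We may assume $s:=s_-\ge1$. Take a chart in which both $E_-$ and $E_+$ have dimension at least $s$. Keep $s$ coordinates $x$ from $E_-$ and $s$ coordinates $y$ from $E_+$, and let $W'$ be the corresponding $2s$-dimensional section of $W$. Absorbing the mixed terms gives a constant $A>0$ such that, for $v=(v_x,v_y)$,
$$
\tfrac\lambda2|v|^2-A|v_x|^2\ \le\ \nabla^2f[v,v]\ \le\ -\tfrac\lambda2|v|^2+A|v_y|^2.\tag{3}
$$
Set $r=\sqrt{64L\varepsilon/\lambda}$.

Let $C$ be a polytope of an adding round, and put $Z_C=\{w\in W':a_w\in C\}$. Call $w\in Z_C$ *stuck* for $C$ if there is no $w+v\in Z_C$ with
$$
|v|\ge r\quad\text{and}\quad4A|v_y|^2\le\lambda|v|^2.\tag{4}
$$
We establish two facts.

(i) *The $r$-neighborhood in $W'$ of the stuck points has measure $O(r^s)$.* The difference $v$ of two stuck points violates (4), so $|v|\le r+2\sqrt{A/\lambda}\,|v_y|$. The neighborhood therefore meets each slice $y=\text{const}$ in a set of diameter $O(r)$. Integrating over $y$ gives (i).

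(ii) *If $w\in Z_C$ is not stuck, then $b_{w'}\in C$ for some $w'\in W'$ with $|w'-w|\le r/(2L)$.* Take $v$ as in (4), so that $\nabla^2f[v,v]\le-\lambda|v|^2/4$ by (3). The segment from $a_w$ to $a_{w+v}$ lies in $C$. At the parameter $\theta=32\varepsilon/(\lambda|v|^2)\le\frac12$, equation (2) gives
$$
\eta\le-\theta\lambda|v|^2/16=-2\varepsilon.
$$
So the segment passes through some $b_{w'}$ with $|w'-w|\le\theta|v|\le32\varepsilon/(\lambda r)=r/(2L)$.

For a polytope of a removing round, exchange $a$ with $b$ and $x$ with $y$. The left inequality in (3) gives the same two facts, where (ii) now leads from $b_w\in C$ to $a_{w'}\in C$.

Suppose that some $w_0\in W'$ is at distance at least $r$ from all stuck points of all polytopes. Since $a_{w_0}\in D$, the last round $i_0$ containing $a_{w_0}$ is an adding round. By (ii), round $i_0$ also contains a nearby point $b_{w_1}$. Since $b_{w_1}\notin D$, the last round containing it is a removing round $i_1>i_0$. By (ii), round $i_1$ contains a nearby point $a_{w_2}$, and so on.

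The first $L$ steps stay within distance $r/2$ of $w_0$, so no stuck point is met. We obtain rounds $i_0<i_1<\dots<i_L$, although there are only $L$ rounds.

Hence the neighborhoods in (i) cover $W'$. The number of polytopes is therefore $\gtrsim r^{-s}\asymp(L\varepsilon)^{-s/2}$. Taking $L=2$ bounds $k_{\rm diff}$. ∎

**Proof of Theorem 3.2(c).** *Upper bound.* By part (b), it suffices to construct the cover with $O(1/\varepsilon)$ terms. In a chart, write $\eta=G-F$, where
$$
G=\tfrac\Lambda2|w|^2,\qquad F=f(w)+\tfrac\Lambda2|w|^2-z.
$$
Both functions are convex. Put $\delta=\varepsilon/3$, and choose convex piecewise affine functions on $R$ with
$$
F-\delta\le\tilde F\le F,\qquad G+\delta\le\tilde G\le G+2\delta.
$$
For $t\in\delta\mathbb Z$, define
$$
P_t=R\cap\{\tilde F\le t\},\qquad Q_t=P_t\cap\{\tilde G\le t\}.
$$
A point of $R$ lies in $P_t\setminus Q_t$ exactly when $\tilde F\le t<\tilde G$ there. Only $O(1/\varepsilon)$ values of $t$ can occur.

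If $\eta\ge0$, then $\tilde G-\tilde F\ge\delta$, so such a $t$ exists. If such a $t$ exists, then $\eta>-3\delta=-\varepsilon$. By (1), the union over all charts is a cover.

*Lower bound.* We may assume $m:=\min\{s_-,2\}\ge1$. Take a chart with $m$-dimensional subspaces $E'_-\subset E_-$ and $E'_+\subset E_+$. For each $w\in W$, some polytope contains exactly one of $a_w$ and $b_w$.

Write such a polytope as $\{(w,z):w\in\Omega,\ g_1(w)\le z\le g_2(w)\}$, with $g_1$ convex and $g_2$ concave. If it contains exactly one of $a_w$ and $b_w$, then $w\in\Omega$ and
$$
|g_1(w)-f(w)|\le2\varepsilon\quad\text{or}\quad|f(w)-g_2(w)|\le2\varepsilon.
$$
The function $g_1-f$ is $\lambda$-strongly convex along translates of $E'_-$. The same holds for $f-g_2$ along translates of $E'_+$. By Lemma B.2 and Fubini's theorem, one polytope accounts for a subset of $W$ of measure $O(\varepsilon^{m/2})$, with a constant independent of the polytope. So $\gtrsim\varepsilon^{-m/2}$ polytopes are needed. ∎

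**Proof of Theorem 3.7.** The first lower bound follows from $h\ge j_1$ and Theorem 3.4(a).

Suppose $\beta_j\ne0$ with $j\ge1$. Since $H_j(\mathbb R^d)=0$, the Mayer–Vietoris sequence shows that $H_j(\partial\mathcal X)\to H_j(\mathcal X)$ is onto. A Morse height function on $\partial\mathcal X$ therefore has a critical point of index $j$. Its Hessian there is the second fundamental form up to sign, so $\{p,q\}=\{j,n-j\}$. Hence $s_-\ge j_2$, and Theorem 3.2 gives the other two lower bounds.

For sharpness, let $1\le j\le n$ and define
$$
T_j=\{(x,y)\in\mathbb R^{j+1}\times\mathbb R^{n-j}:|\Phi(x,y)|\le1\},\qquad\Phi(x,y)=(|x|-2,\,y).
$$
This is the unit tube around a $j$-sphere of radius $2$, and $B_\varepsilon(T_j)=\{|\Phi|<1+\varepsilon\}$. At each boundary point, $n-j$ principal curvatures equal $1$. Thus $q_+\le j$, and
$$
k_{\rm diff}(T_j,\varepsilon)\le k_\cup(T_j,\varepsilon)\lesssim\varepsilon^{-j/2}.
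$$

We next show that $k_{\rm diff}(T_j,\varepsilon)\lesssim\varepsilon^{-(n-j)/2}$. Choose one polytope $P$ with $T_j\subset P\subset B_\varepsilon(\operatorname{conv}T_j)$. Its points with $|x|\ge2$ already lie in $B_\varepsilon(T_j)$.

Take a $\frac12\sqrt\varepsilon$-net of the hemisphere $\{e\in S^{n-j}:e_1\le0\}$ with $O(\varepsilon^{-(n-j)/2})$ points. For each net point, put
$$
Q_e=P\cap\{\langle e,\Phi\rangle\ge1+\varepsilon/2\}.
$$
This compact set misses $T_j$. It is convex because $e_1\le0$.

Consider a point of $P\setminus B_\varepsilon(T_j)$. It has $|x|<2$ and $|\Phi|\ge1+\varepsilon$. The net point nearest to $\Phi/|\Phi|$ then satisfies
$$
\langle e,\Phi\rangle\ge(1+\varepsilon)(1-\varepsilon/8)\ge1+\varepsilon/2.
$$
Enlarge each $Q_e$ slightly to a polytope that still misses $T_j$. Then $P\setminus\bigcup_eQ_e$ is a cover.

Finally, take one ball and $\beta_j$ copies of $T_j$ for each $j\ge1$, placed far apart. Their covers do not interfere, so $k_\cup\lesssim\varepsilon^{-j_1/2}$ and $k_{\rm diff}\lesssim\varepsilon^{-j_2/2}$. Theorem 3.2(c) and $k_{\rm bool}\le k_{\rm diff}$ give the third rate. ∎

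**Proof of Proposition 3.9.** Fix $r>0$ below the reach. By Federer [18], $\mathcal Y=\{\operatorname{dist}(\cdot,\mathcal X)\le r\}$ is a $C^{1,1}$ domain that deformation retracts onto $\mathcal X$. Add the closed $r$-ball to each polytope of a union cover of $\mathcal X$. The resulting convex sets cover $\mathcal Y$ and lie in $B_\varepsilon(\mathcal Y)$, so it suffices to count such sets.

The inward normal map $\nu$ of $\mathcal Y$ is Lipschitz. By the area formula, for almost every $u\in S^n$ the set $\nu^{-1}(u)$ is finite, and $\nu$ has an invertible derivative at each of its points. In a chart at such a point, $\nabla f(w)=Hw+o(|w|)$ with $H$ symmetric and invertible.

Let $\chi$ be a smooth cutoff equal to $1$ near $0$. At each of these points, replace $f$ by
$$
f(w)-\chi(w/\delta)\left(f(w)-\tfrac12w^\top Hw\right).
$$
For small $\delta$, the new gradient is within $\frac12|Hw|$ of $Hw$ on the support of the cutoff, so no new point has normal $u$. A $C^1$-small smoothing away from these points gives a smooth domain homeomorphic to $\mathcal Y$, with the same set $\nu^{-1}(u)$ and the same matrices $H$. By Lemma B.3, one of the matrices has $j$ negative eigenvalues.

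This holds for almost every $u$, and $\nu$ is Lipschitz. Hence, in some chart of $\mathcal Y$, there is a set $Z\subset W$ of positive measure on which $\nabla f$ has a derivative $H_w$ with $j$ negative eigenvalues. By countable subadditivity, we can shrink $Z$, keeping its measure positive, so that the following hold for a fixed $j$-plane $E$, a fixed $\lambda>0$, and all $w\in Z$:

- $H_w\le-\lambda$ on $E$;
- the second-order Taylor remainder at $w$ is at most $\lambda|v|^2/12$ in absolute value whenever $|v|\le\operatorname{diam}Z$.

If $w,w+v\in Z$ and $v\in E$, the midpoint of $a_w$ and $a_{w+v}$ has height at most
$$
-\tfrac\lambda8|v|^2+\left(\tfrac12+\tfrac14\right)\tfrac\lambda{12}|v|^2=-\tfrac\lambda{16}|v|^2.
$$
By Fubini's theorem, some translate of $E$ meets $Z$ in a set of positive $j$-dimensional measure. That set contains $\gtrsim\varepsilon^{-j/2}$ points at mutual distance at least $\sqrt{32\varepsilon/\lambda}$. By (1), which needs only a $C^1$ boundary, the corresponding boundary points lie in different convex sets. ∎

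## B Additional Lemmas

**Lemma B.1.** *Let $f(x,y)$ be smooth on $[-\rho,\rho]^m\times[-\rho,\rho]^{n-m}$, with $\|\nabla^2f\|\le\Lambda$ and $\nabla^2_{yy}f\ge\lambda>0$. Put $R=[-\rho,\rho]^d$ and $\eta=z-f$. For small $\delta$, there are $O(\delta^{-m/2})$ polytopes, with $O(\delta^{-n/2})$ faces in total, whose union lies between $R\cap\{\eta\ge0\}$ and $R\cap\{\eta\ge-\delta\}$. The constants depend only on $d,\rho,\lambda,\Lambda$.*

*Proof.* With $\Lambda'=\Lambda+\Lambda^2/\lambda$, we have
$$
\nabla^2f[v,v]\ge\lambda|v_y|^2-2\Lambda|v_x||v_y|-\Lambda|v_x|^2\ge-\Lambda'|v_x|^2.
$$
Set $r^2=\delta/(2\Lambda')$. Cut the $x$-cube into $O(r^{-m})$ cubes $S$ of diameter at most $r$, with centers $x_S$. Let $Y$ be an $r$-net of the $y$-cube with $O(r^{m-n})$ points. Let $g_S$ be the maximum of the affine functions tangent to $f$ at the points $(x_S,y')$, $y'\in Y$.

Suppose $x\in S$. By the displayed inequality, each of these affine functions is at most $f+\Lambda'r^2/2$ at $(x,y)$. The one with $y'$ nearest to $y$ is at least $f-\Lambda r^2$ there. Hence $|g_S-f|\le\delta/2$ whenever $x\in S$. The polytopes
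$$
\{(x,y,z)\in R:\ x\in S,\ z\ge g_S(x,y)-\delta/2\}
$$
have the required union, and each has at most $|Y|+2d$ faces. ∎

**Lemma B.2.** *Let $m\in\{1,2\}$, and let $\varphi$ be continuous and $\lambda$-strongly convex on a compact convex subset of $\mathbb R^m$. Then $\{|\varphi|\le\delta\}$ has measure at most $4\pi(\delta/\lambda)^{m/2}$.*

*Proof.* Use polar coordinates about the minimum point. Along each ray, $\varphi-\lambda r^2/2$ is convex with nonnegative initial slope, so it is nondecreasing. If $|\varphi|\le\delta$ at radii $r_1\le r_2$ on one ray, then $r_2^2-r_1^2\le4\delta/\lambda$.

For $m=2$, integrate $\frac12(r_2^2-r_1^2)$ over the angle. For $m=1$, use $r_2-r_1\le2\sqrt{\delta/\lambda}$ on both rays. ∎

The last lemma is classical (see [13]). We include a proof for completeness.

**Lemma B.3.** *Let $u$ be a regular value of the inward normal map $\nu$ of a smooth domain $\mathcal X$. Then $\mathcal X$ has a handle decomposition with one handle of index $q(a)$ for each $a\in\nu^{-1}(u)$. In particular, $h(\mathcal X)\le q_-$.*

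*Proof.* Let $\psi$ be smooth on $\mathcal X$, positive in the interior, and equal to the distance from $\partial\mathcal X$ on a collar. For small $\tau>0$, consider
$$
\varphi(x)=\langle u,x\rangle-\tau\log\psi(x).
$$
This function is proper and bounded below on the interior. Its gradient $u-\tau\nabla\psi/\psi$ can vanish only in the collar, where $|\nabla\psi|=1$. So its critical points are exactly the points $a+\tau u$ with $\nu(a)=u$.

The Hessian at such a point is $uu^\top/\tau-\nabla^2\psi$. Its eigenvalues are $1/\tau$ and $\kappa_i/(1-\tau\kappa_i)$, where the $\kappa_i\ne0$ are the principal curvatures at $a$. Hence the point is nondegenerate of index $q(a)$.

Along inward normals, $\varphi$ strictly decreases while $\psi<\tau$. A sufficiently high sublevel set is therefore $\mathcal X$ with a collar removed, and Morse theory gives its handle decomposition. Regular values exist by Sard's theorem, which gives the last claim. ∎
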